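# Learning Stable Normalized Cuts: A Polynomial-Time Algorithm for Linear Similarities and Any Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised spectral learning uses clustered data sets to learn how to cluster new ones from pairwise features. Existing methods for the normalized cut optimize non-convex criteria and have no guarantee of success, even when perfect feature weights exist. We give an algorithm with such a guarantee. Fix the number of clusters $K$. Suppose that one unknown linear combination of $F$ features certifies the target clustering of every data set to accuracy $\varepsilon$. Here $\varepsilon$ is computed from the *gap*, the *eigengap* and the spread of the degrees inside clusters, and the degrees and eigengap have a known lower bound. Our algorithm runs in polynomial time and misclassifies at most a fraction $4\varepsilon$ of the points on all but polynomially many data sets. The same holds for exponential similarities whose weight vector has logarithmic norm. The algorithm outputs clusterings and no weights; we prove that finding successful weights is NP-hard. Under a known pseudorandomness conjecture, we also prove that the exponent of $F$ must grow almost linearly with $K$, and that the exponential model needs a restriction on the norm.

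**Keywords:** Spectral Clustering, Supervised Learning, Normalized Cut, Eigengap, Cluster Stability, Computational Complexity

## 1. Introduction

The success of spectral clustering depends on the similarity matrix, and there is a long line of work on learning this matrix from correctly clustered examples. Meilă and Shortreed (2006) identified what the learned matrix should achieve. The normalized cut of the target should exceed the spectral lower bound by an amount, the gap, that is small relative to the eigengap. They proved that the target is then essentially the only good clustering, and they searched for such a matrix by gradient descent.

This leaves the basic question open. If good feature weights exist, can an efficient algorithm learn to cluster future data? The obstacle is the normalization. The weights determine the degrees as well as the cuts, so the problem is non-convex even when the similarity is linear in the weights.

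We answer the question positively for linear similarities and every fixed number of clusters. Our assumption is that one weight vector satisfies a gap–eigengap condition on all the data sets. We need no generative model, no balance between the clusters and no knowledge of the degrees. The normalized cut itself may be large. The result extends to the similarity $e^{-\theta^Tx}$ when $\|\theta\|$ is logarithmic in the size of the data sets.

Unlike earlier methods, ours does not estimate the weights. It learns a rule for *comparing* two clusterings. The true rule is linear in a tensor power of the weights, so it can be learned by cutting planes. A learned rule need not come from any similarity matrix and may even be intransitive. We show that one can still cluster with it by solving zero-sum games. A stability theorem for relaxed clusterings turns every large error into a valid cutting plane.

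Section 2 gives the notation, and section 3 states the problem and the results. Section 4 constructs the comparison, section 5 uses it to cluster, and section 6 learns it. The lower bounds are in section 7, and section 8 concludes. The stability theorem is proved at the end of the paper.

## 2. Normalized Cuts – Notation and Background

### 2.1 Gap and Eigengap

A similarity matrix on $n$ points is a symmetric matrix $S$ with non-negative entries and positive degrees $D_i=\sum_j S_{ij}$. Let $D=\mathrm{diag}(D_i)$ and $L=D-S$. The eigenvalues of $Lv=\mu Dv$ are $0=\mu_1\le\dots\le\mu_n\le2$, with $D$-orthonormal eigenvectors $v^1,\dots,v^n$. The random walk matrix $D^{-1}S$ has eigenvalues $1-\mu_k$.

A clustering $\mathcal C=\{C_1,\dots,C_K\}$ is a partition into $K$ nonempty sets, where $2\le K<n$. With $\mathrm{Vol}\,C_k=\sum_{i\in C_k}D_i$, define

$$
\mathrm{MNCut}(\mathcal C)=\sum_{k=1}^K\frac{1_{C_k}^TL1_{C_k}}{\mathrm{Vol}\,C_k},\qquad
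\mathrm{gap}(\mathcal C)=\mathrm{MNCut}(\mathcal C)-\sum_{k=1}^K\mu_k,\qquad
\Delta_K=\mu_{K+1}-\mu_K .
$$

The gap is non-negative. Hence both the gap and $\mu_K$ are at most $\mathrm{MNCut}(\mathcal C)$, which is at most $K$. When $\Delta_K>0$, we write $r=\mathrm{gap}(\mathcal C)/\Delta_K$ for the *gap–eigengap ratio*.

### 2.2 Clustering Error

A *labeling* is a map $c$ from the points onto $\{1,\dots,K\}$. A *soft labeling* is an $n\times K$ matrix $p$ whose rows are probability vectors. We identify a labeling with its indicator matrix, and set

$$
\rho(p,p')=\frac1{2n}\sum_{j,k}|p_{jk}-p'_{jk}|,\qquad\text{so that}\qquad \rho(p,c)=\frac1n\sum_j(1-p_{j,c(j)}).
$$

The *clustering error* $CE(p,p')$ is the minimum of $\rho$ over all permutations of the columns of $p'$. It satisfies the triangle inequality. For two clusterings it is the usual fraction of misclassified points.

## 3. The Learning Problem

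### 3.1 Problem Set-Up

A *task* consists of $n$ points, rational feature vectors $x_{ij}=x_{ji}\in\mathbb R^F$ of Euclidean norm at most 1, and a target clustering $\mathcal C$. Nothing below changes if $n$ is only an upper bound on the number of points. We consider two models:

- *Linear:* $S_{ij}=\theta^Tx_{ij}$ with $\|\theta\|\le1$. Individual features and weights may be negative. The norm bounds only fix the scale.
- *Exponential:* $S_{ij}=e^{-\theta^Tx_{ij}}$ with $\theta^Tx_{ij}\ge0$ and $\|\theta\|\le B$, where $B\ge1$.

The normalized cut hardly depends on the labels of points with very small degree, so a bound on $CE$ must account for them. Call $i\in C_k$ *$\kappa$-light* if $D_i<\mathrm{Vol}\,C_k/(\kappa|C_k|)$. Let $\beta_\kappa$ be the fraction of all points that are $\kappa$-light.

**Definition.** Let $0<\sigma\le\varepsilon\le1$. A similarity matrix with entries in $[0,1]$ *certifies $\mathcal C$ at level $(\varepsilon,\sigma)$* if $\min_iD_i\ge\sigma$, $\Delta_K\ge\sigma$, and

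$$
\beta_\kappa+4\kappa\,\frac{\mathrm{gap}(\mathcal C)}{\Delta_K}\le\varepsilon-\sigma\qquad\text{for some }\kappa\in[1,1/\sigma]. \tag{1}
$$

We will see that every clustering whose normalized cut is at most that of $\mathcal C$ then lies within $\varepsilon$ of $\mathcal C$. The value of $\kappa$ may change from task to task, and different clusters may have very different degrees.

Tasks arrive one at a time, in any order. The learner sees the features, outputs a clustering, and is then shown the target. It knows $K$, the rational numbers $\varepsilon,\sigma$, and in the exponential model also $B$. A sequence of tasks is *certified* if a single $\theta$ certifies every target in it at level $(\varepsilon,\sigma)$.

### 3.2 Main Results

**Theorem 1** *In the linear model there is a deterministic learner that, on every certified sequence, has $CE\le4\varepsilon$ on all but*

$$M=O\big(KF^{4K}\log(n/\sigma)\big)$$

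*tasks. Its time per task is polynomial in $n^K$, $F^K$ and the bit length of the features, $\varepsilon$ and $\sigma$.*

For example, suppose that the gap is always zero, and that the degrees and eigengaps are at least $\sigma_0\in(0,1]$. Take $\varepsilon=1/(5n)$, $\sigma=\sigma_0/(5n)$ and $\kappa=n/\sigma_0$. No point is light and $4\varepsilon<1/n$, so all but $M$ targets are recovered exactly.

**Theorem 2** *Fix $K$. In the exponential model there is a deterministic learner that, on every certified sequence, has $CE\le4\varepsilon$ on all but*

$$M=(n/\sigma)^{O(1)}\exp\Big(O\big(\sqrt{B\log(n/\sigma)}\big)\Big)$$

*tasks, with constants depending only on $K$. Its time per task is polynomial in $M$ and the input length. Both bounds are polynomial in $n/\sigma$ and the input length when $B=O(\log(n/\sigma))$.*

**Corollary 3** *Suppose that tasks are drawn independently from a distribution on which one $\theta$ certifies the target almost surely. After training on $m$ tasks, either learner yields a rule whose expected $CE$ on a new task is at most $4\varepsilon+M/m$.*

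**Proof** Use the state of the learner just before a uniformly chosen training task. A new task has the same joint distribution with this state as the chosen one. The error therefore exceeds $4\varepsilon$ with probability at most $M/m$. ■

These learners do not return a vector $\theta$. The next theorem shows why.

**Theorem 4** *For a finite list of tasks in the linear model with $n=3$ and $K=2$, it is NP-hard to distinguish the following cases.*

*(i) Some $\theta$ gives zero gap and $\Delta_2\ge1/3$ on every task.*

*(ii) For every $\theta$ that defines similarity matrices on all tasks, there is a task on which no threshold cut of $v^2$ equals the target.*

Our last theorem applies to all learners, and rests on a pseudorandomness assumption. For odd $k$ let

$$P_k(y)=y_1\oplus\dots\oplus y_k\oplus\mathrm{MAJ}(y_{k+1},\dots,y_{2k}).$$

**Assumption (XOR-MAJ).** There is a $c_0>0$ such that the following holds for every large odd $k$. Draw a uniform secret $z\in\{0,1\}^\nu$ and $\lceil\nu^{c_0k}\rceil$ independent uniform ordered tuples $J$ of $2k$ distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $P_k(z_J)$ from independent fair bits with advantage above $1/3$ for all large $\nu$.

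This follows from a conjecture of Applebaum and Lovett (2016), in the form recorded by Daniely and Vardi (2021).

**Theorem 5** *Assume XOR-MAJ and fix a rational $\varepsilon\in(0,1/20]$. Consider learners, possibly randomized, with polynomial time per task, and count the expected number of tasks with $CE>1/5$.*

*(a) There is a $c_1>0$ such that, for every large fixed $K$, no such learner for the linear model guarantees a count of at most $F^{c_1K/\log^2K}$ on certified sequences for all large $F$. This holds with $n$ constant and $\sigma=\Omega(F^{-1/2})$.*

*(b) For every constant $d$, no such learner for the exponential model with $K=2$ guarantees a count of at most $F^d$ on certified sequences for all large $F$. This holds with $n,\sigma$ constant and $B=O(\sqrt F)$.*

*The constants in $n,\sigma,B$ may depend on $\varepsilon$, $K$ and $d$.*

Under the assumption, then, the exponent of $F$ in Theorem 1 is optimal up to a factor $O(\log^2K)$.

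### 3.3 Previous Work

Meilă and Shi (2001) posed the problem and fitted the random walk to a target matrix. Bach and Jordan (2006) and Cour et al. (2005) fitted the eigenvectors. Meilă et al. (2005) and Meilă and Shortreed (2006) introduced the gap–eigengap criterion and its stability theorem, on which condition (1) is modeled. Meilă (2018) derived stability certificates from general convex relaxations, for a given similarity.

Lajugie et al. (2013) obtained a convex large-margin formulation for partitioning costs that are linear in the parameters. For the normalized cut, this would require the *normalized* matrix to be linear in them. They drop the normalization and compute a stationary point for a Gaussian similarity. To our knowledge, no earlier polynomial-time learner has a distribution-free guarantee for normalized cuts when the number of features is unbounded and the degrees depend on the weights.

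Learning an objective from observed solutions is also studied as online inverse optimization, with efficient algorithms for linear objectives (Bärmann et al., 2018; Gupta et al., 2026). Our objective is a sum of $K$ ratios, and the targets need not minimize it exactly.

Several of our tools are borrowed.

- Equilibria of skew-symmetric games resolve intransitive comparisons in Fishburn (1984) and Dudík et al. (2015). Sakaue (2026) uses them for inverse linear optimization.
- Rounding by conditioning is standard for semidefinite hierarchies (Barak et al., 2011). Our selection step is modeled on the Scheffé tournament (Devroye and Lugosi, 2001).
- Learning with the ellipsoid method goes back to Maass and Turán (1994). Our use of polynomial kernels follows Shalev-Shwartz et al. (2011).
- The lower bounds use coloring in the manner of Pitt and Valiant (1988), the reduction scheme of Daniely and Vardi (2021), and a variant of the polynomials of Newman (1964).

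## 4. The objective

### 4.1 Relaxed Clusterings

Let $\mathcal I$ be the set of ordered $K$-tuples $I=(i_1,\dots,i_K)$ of distinct points, and let $N=|\mathcal I|\le n^K$. We read $I$ as the statement that $i_k$ has label $k$ for every $k$. Two tuples *conflict* if some point occurs in both at different positions. Write $I[k\leftarrow j]$ for $I$ with $i_k$ replaced by $j$.

For a symmetric matrix $X$ indexed by $\mathcal I$, put

$$
X^I_{jk}=\begin{cases}X_{I,I[k\leftarrow j]}&\text{if }j\notin I,\\ X_{II}\,\mathbf 1[j=i_k]&\text{if }j\in I.\end{cases}
$$

Let $\mathcal P$ be the polytope of symmetric matrices satisfying

$$
0\le X_{IJ}\le1,\qquad \mathrm{tr}\,X=1,\qquad X_{IJ}=0\ \text{ if $I,J$ conflict},\qquad \sum_kX^I_{jk}=X_{II}\ \text{ for all }I,j.
$$

Call $I$ an *anchor* of $X\in\mathcal P$ if $X_{II}>0$. Each anchor defines a soft labeling $p^I_{jk}=X^I_{jk}/X_{II}$.

The set of *relaxed clusterings* is

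$$
\mathcal X=\{X\in\mathcal P:\ X\succeq-\delta\,\mathrm{Id}\},\qquad \delta=\frac{\sigma^{K+3}}{16Kn^{2K}} .
$$

The slack $\delta$ allows computation in finite precision.

A labeling $c$ defines the vector $t_I=\prod_k\mathbf 1[c(i_k)=k]$ and the matrix $X^c=tt^T/\|t\|^2$. This matrix lies in $\mathcal X$, and all its anchors have $p^I=c$.

We say that $X$ is *far from $c$* if $CE(p^I,c)>\varepsilon$ for every anchor $I$. This property can be checked without knowing $S$.

### 4.2 Clustering Quality

For a matrix $A$, let $A[I,J]$ be the $K\times K$ submatrix with rows $I$ and columns $J$, in the given order. Define

$$
V_S(X)=\sum_{I,J}X_{IJ}\det D[I,J],\qquad
W_S(X)=\sum_{I,J}X_{IJ}\,\frac{d}{d\tau}\det(D+\tau L)[I,J]\Big|_{\tau=0}.
$$

Let $c$ be a labeling of $\mathcal C$, with $n\times K$ indicator matrix $Z$. Multilinearity of the determinant gives $\sum_{I,J}t_It_J\det A[I,J]=\det(Z^TAZ)$. Since $Z^TDZ=\mathrm{diag}(\mathrm{Vol}\,C_k)$, it follows that

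$$
W_S(X^c)=\mathrm{MNCut}(\mathcal C)\,V_S(X^c). \tag{2}
$$

Thus the multiway normalized cut is a single ratio of linear functions of $X^c$. We compare two relaxed clusterings by cross-multiplying:

$$
\Phi_S(X,Y)=W_S(X)V_S(Y)-W_S(Y)V_S(X).
$$

Both $V_S$ and $W_S$ are homogeneous polynomials of degree $K$ in the entries of $S$. Expanding them gives

$$
\Phi_S(X,Y)=\sum_{\mathbf m}\phi_{\mathbf m}(X,Y)\,S_{m_1}\cdots S_{m_{2K}}. \tag{3}
$$

Here $\mathbf m$ ranges over the $2K$-tuples of pairs of points. Each $\phi_{\mathbf m}$ is an explicit antisymmetric bilinear form with integer coefficients, independent of $S$.

Every entry of $D$ or $L$ is a signed sum of at most $n$ entries of $S$. For $X,Y\in\mathcal P$ we therefore have

$$
\sum_{\mathbf m}|\phi_{\mathbf m}(X,Y)|\le2K\,(K!\,n^{3K})^2\le R:=n^{9K}. \tag{4}
$$

### 4.3 Clustering Stability

**Theorem 6** *Let $S$ certify $\mathcal C$ at level $(\varepsilon,\sigma)$, and let $c$ be any labeling of $\mathcal C$. If $X\in\mathcal X$ is far from $c$, then*

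$$\Phi_S(X,X^c)\ge\gamma:=\sigma^{2K+3}/4 .$$

Taking $X=X^{c'}$ and using (2), we see that every clustering at distance more than $\varepsilon$ from $\mathcal C$ has a strictly larger normalized cut. This is a stability statement of the kind proved by Meilă and Shortreed (2006). Theorem 6 extends it to the convex set $\mathcal X$, with a notion of distance that does not involve the unknown degrees.

## 5. Clustering with a learned comparison

The learner will hold an estimate $\Psi$ of $\Phi_S$. In this section $\Psi$ is an arbitrary antisymmetric bilinear form with rational coefficients, and $\eta=\gamma/4$.

For a labeling $a$, let

$$\mathcal X_a=\{X\in\mathcal X:\ \rho(p^I,a)\le\varepsilon\text{ for every anchor }I\}.$$

The constraints become linear when multiplied by $X_{II}$, so $\mathcal X_a$ is compact and convex. It contains $X^c$ whenever $\rho(a,c)\le\varepsilon$.

For nonempty compact convex sets $\mathcal A,\mathcal B$, the minimax theorem and antisymmetry give

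$$
\min_{X\in\mathcal A}\max_{Y\in\mathcal B}\Psi(X,Y)=-\min_{Y\in\mathcal B}\max_{X\in\mathcal A}\Psi(Y,X). \tag{5}
$$

So at least one of these two min-max values is non-positive, and both are zero when $\mathcal A=\mathcal B$. This makes steps 1 and 3 below possible.

> **Algorithm Predict**
>
> 1. Find $X_0\in\mathcal X$ with $\Psi(X_0,Y)\le\eta$ for all $Y\in\mathcal X$.
> 2. For each anchor $I$ of $X_0$ and each $s\in[0,1)$, form the candidate labeling $a(j)=\min\{k:\sum_{l\le k}p^I_{jl}>s\}$.
> 3. Play a match between every two candidates at distance $CE>3\varepsilon$. To do so, name one of them, $a$, the winner and the other, $b$, the loser, and record a witness $X\in\mathcal X_a$ with $\Psi(X,Y)\le\eta$ for all $Y\in\mathcal X_b$.
> 4. Output a candidate that lost no match. If there is none, output any candidate.

Each anchor produces at most $nK$ distinct candidates. Each candidate uses all $K$ labels, because $a(i_k)=k$.

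**Proposition 7** *Suppose that the output $\hat a$ has $CE(\hat a,\mathcal C)>4\varepsilon$. Given $\mathcal C$, one can find a labeling $c$ of $\mathcal C$ and a matrix $X$, equal to $X_0$ or to a recorded witness, such that $X$ is far from $c$ and $\Psi(X,X^c)\le\eta$.*

**Proof** If $X_0$ is far from the labelings of $\mathcal C$, take $X=X_0$.

Otherwise $\rho(p^I,c)\le\varepsilon$ for some anchor $I$ of $X_0$ and some labeling $c$ of $\mathcal C$. For uniform $s$, step 2 gives point $j$ the label $k$ with probability $p^I_{jk}$. Hence some candidate $b$ has $\rho(b,c)\le\varepsilon$, and so $X^c\in\mathcal X_b$.

We claim that $b$ lost a match. If it did not, then by step 4 neither did $\hat a$. But $CE(\hat a,b)>3\varepsilon$, so these two played each other, a contradiction.

Let $b$ lose to $a$, with witness $X\in\mathcal X_a$. Then $\Psi(X,X^c)\le\eta$. Every anchor $J$ of $X$ satisfies

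$$CE(p^J,c)\ge CE(a,b)-CE(p^J,a)-CE(b,c)>\varepsilon .$$

So $X$ is far from $c$. A suitable pair is found by trying all stored matrices and all $K!$ labelings of $\mathcal C$. ■

### 5.1 Computation

We use the following consequence of the ellipsoid method (Grötschel et al., 1988, section 4.3). Suppose that a convex body has a polynomial-time membership test and known inner and outer balls. Then a Lipschitz convex function that can be evaluated to any precision can be minimized over it to additive error $\zeta$. The time is polynomial in the dimension, the encoding lengths and $\log(1/\zeta)$. A slight contraction toward the inner center makes the solution exactly feasible.

Each of $\mathcal X$ and $\mathcal X_a$ is a rational polytope $\mathcal Q\subseteq\mathcal P$ intersected with $\{X\succeq-\delta\,\mathrm{Id}\}$, and contains a known positive semidefinite point $X^a$. Matrices in $\mathcal P$ have operator norm at most $N$. The set therefore contains $(1-\delta/N)X^a+(\delta/N)\mathcal Q$. Linear programming finds the affine hull of $\mathcal Q$ and a relative inner ball of polynomial encoding length. So the quoted result applies inside this affine hull.

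Apply it once to evaluate the convex function $X\mapsto\max_Y\Psi(X,Y)$, and again to minimize this function, both to error $\eta/3$. Accept the minimizer if its computed value is at most $2\eta/3$. An accepted point is a valid witness, and by (5) at least one side of every game is accepted. Thus Predict runs in time polynomial in $n^K$ and the bit lengths of $\Psi,\varepsilon,\sigma$.

## 6. Learning the comparison

Call a task a *mistake* if the output has $CE>4\varepsilon$.

### 6.1 Linear Similarities

**Proof of Theorem 1** For the current task define

$$
\mathbf z(X,Y)=\sum_{\mathbf m}\phi_{\mathbf m}(X,Y)\;x_{m_1}\otimes\dots\otimes x_{m_{2K}}\ \in\mathbb R^{F^{2K}}. \tag{6}
$$

Put $T^*=\theta^{\otimes2K}$, so that $\|T^*\|\le1$. By (3) and (4), $\Phi_S=\langle T^*,\mathbf z\rangle$ and $\|\mathbf z\|\le R$ on $\mathcal P\times\mathcal P$.

The learner maintains an ellipsoid, initially the ball of radius 2 about the origin. If the center is $T$, it runs Predict with $\Psi=\langle T,\mathbf z\rangle$. This form is antisymmetric for every $T$.

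After a mistake, Proposition 7 and Theorem 6 provide a vector $\mathbf z=\mathbf z(X,X^c)$ with

$$\langle T,\mathbf z\rangle\le\gamma/4,\qquad\langle T^*,\mathbf z\rangle\ge\gamma .$$

The half-space $\{T':\langle T'-T,\mathbf z\rangle\ge0\}$ therefore contains the ball of radius $\gamma/(2R)$ about $T^*$. The learner makes the corresponding central cut.

In dimension $d=F^{2K}$, a central cut reduces the volume by a factor $e^{-\Omega(1/d)}$. This remains true with polynomial bit precision (Grötschel et al., 1988, section 3.2). The small ball always stays inside the ellipsoid, so there are $O(d^2\log(R/\gamma))$ mistakes. Finally, $\log(R/\gamma)=O(K\log(n/\sigma))$.

The running time follows from section 5.1, since (6) has $n^{4K}$ terms. ■

### 6.2 Exponential Similarities

**Proof of Theorem 2** Let $\zeta=\gamma/(2K4^KR)$. By Theorem 3.3 of Sachdeva and Vishnoi (2013), there is a polynomial $f(s)=\sum_{j\le\ell}f_js^j$ with $|f(s)-e^{-Bs}|\le\zeta$ on $[0,1]$ and

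$$\ell=O\big(\log(1/\zeta)+\sqrt{B\log(1/\zeta)}\big).$$

Since $|f|\le2$ on $[0,1]$, its coefficients in the Chebyshev basis of this interval are at most 4 in absolute value. The absolute coefficients of the $j$-th basis polynomial sum to at most $6^j$. Hence $\sum_j|f_j|\le5\cdot6^\ell$. Define

$$
\psi(x)=\big(2^{-j-1}x^{\otimes j}\big)_{j=0}^{\ell},\qquad w=\big(2^{j+1}f_j\,(\theta/B)^{\otimes j}\big)_{j=0}^{\ell}.
$$

Then $\|\psi(x_{ij})\|\le1$, $\|w\|\le10\cdot12^\ell$ and $|\langle w,\psi(x_{ij})\rangle-S_{ij}|\le\zeta$.

Use (6) with $\psi(x)$ in place of $x$, and put $T^*=w^{\otimes2K}$. Its norm is at most $U=(10\cdot12^\ell)^{2K}$. The approximation changes each monomial in (3) by at most $K4^K\zeta$. By (4), $|\langle T^*,\mathbf z\rangle-\Phi_S|\le\gamma/2$.

The learner starts from $T=0$ and predicts with $\Psi=\langle T,\mathbf z\rangle$. A mistake yields a vector $\mathbf z$ with $\langle T,\mathbf z\rangle\le\gamma/4$ and $\langle T^*,\mathbf z\rangle\ge\gamma/2$.

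Let $M=32R^2U^2/\gamma^2$. The learner rounds the coefficients $\phi_{\mathbf m}$ toward zero on a fixed dyadic grid, fine enough that $\mathbf z$ moves by at most $\gamma/(4RM)$. It then adds the rounded vector $\mathbf z'$ to $T$. While at most $M$ updates have been made, we have $\|T\|\le RM$, and so

$$\|\mathbf z'\|\le R,\qquad\langle T,\mathbf z'\rangle\le\gamma/2,\qquad\langle T^*,\mathbf z'\rangle\ge\gamma/4 .$$

After $m\le M+1$ updates, these inequalities give $\|T\|^2\le2mR^2$ and $m\gamma/4\le\langle T^*,T\rangle\le UR\sqrt{2m}$. Thus $m\le M$, and the number of mistakes never exceeds $M$. For fixed $K$ we have $\log(1/\zeta)=O(\log(n/\sigma))$, which gives the stated bound.

The tensor $T$ is stored as the list of features and rounded coefficients from past mistakes. The coefficients of $\Psi$ are computed from this list using $\langle\psi(x),\psi(x')\rangle=\sum_j4^{-j-1}(x^Tx')^j$. This takes time polynomial in $M$, $n^K$ and the input length. ■

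## 7. Limits of efficient learning

### 7.1 Finding the Weights

**Proof of Theorem 4** For $a,b,c\ge0$ with $u_1=a+c>0$ and $u_2=b+c>0$, consider the target $\{1,2\},\{3\}$ and the matrix

$$
S=\begin{pmatrix}2a&2c&u_1\\2c&2b&u_2\\u_1&u_2&2(u_1+u_2)\end{pmatrix},\qquad s=\frac c{u_1}+\frac c{u_2}.
$$

The degrees are $3u_1$, $3u_2$ and $3(u_1+u_2)$, and the target has normalized cut $2/3$. The non-constant eigenvectors are $(1,1,-1)$ with $\mu=2/3$, and $(1/u_1,-1/u_2,0)$ with $\mu=(1+2s)/3$.

If $s\ge1$, the gap is zero and $\Delta_2\ge1/3$. If $s<1/2$, then $v^2$ places point 3 strictly between points 1 and 2, and no threshold cut gives the target.

We reduce from 3-coloring a graph without isolated vertices. The weights are $\theta_0$ and $\theta_{vk}$, for vertices $v$ and colors $k$. There are two kinds of task:

- for each vertex $v$, a task with $a=b=\theta_0$ and $c=\sum_k\theta_{vk}$;
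- for each edge $uv$ and color $k$, a task with $a=36\theta_{uk}$, $b=36\theta_{vk}$ and $c=\theta_0$.

All entries are linear in $\theta$. Rescaling to meet the norm bounds changes no eigenvalue or cut ratio.

Given a proper coloring, set $\theta_0=1$ and let $\theta_{vk}$ indicate the color of $v$. Then $s\ge1$ on every task, so (i) holds.

Conversely, suppose that (ii) fails. Then some $\theta$ defines similarity matrices with $s\ge1/2$ on all tasks. The edge tasks force $\theta\ge0$ and $\theta_0>0$. The vertex tasks give $\sum_k\theta_{vk}\ge\theta_0/3$, so we can give each $v$ a color $k$ with $\theta_{vk}\ge\theta_0/9$. If adjacent vertices received the same color, the corresponding task would have $a,b\ge4c$ and $s\le2/5$. So the coloring is proper. ■

### 7.2 From Learning to Distinguishing

**Lemma 8** *Assume XOR-MAJ and let $k$ be large and odd. Let $\mathcal C^0,\mathcal C^1$ be clusterings with $CE(\mathcal C^0,\mathcal C^1)>2/5$. Suppose that each tuple $J$ can be converted in polynomial time into the features of a task. Suppose also that for every secret $z$, a single $\theta$ certifies $\mathcal C^{P_k(z_J)}$ on the task of every $J$. Then no polynomial-time learner guarantees, for all large $\nu$, an expected number of at most $\nu^{c_0k/2}$ tasks with $CE>1/5$.*

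**Proof** Given $m=\lceil\nu^{c_0k}\rceil$ tuples and bits, run the learner on the tasks, using the bits to choose the targets. Answer "random" if it exceeds its time bound or has $CE>1/5$ on at least $m/3$ tasks.

If the bits come from a secret, this happens with probability $o(1)$, by Markov's inequality. Suppose instead that they are random. A prediction is within $1/5$ of at most one of the two targets, so each task is counted with conditional probability at least $1/2$. The answer is then "random" with probability $1-o(1)$. This contradicts the assumption. ■

### 7.3 The Number of Clusters

We construct a graph with two components. The small one has a number of very small eigenvalues that depends on $P_k(y)$. Since $K$ is fixed, this number decides whether the large component is split.

**Proof of Theorem 5(a)** Put $k=2K-9$ and $h=K-3$, so that $2h=k+3$. For $y\in\{0,1\}^{2k}$ let

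$$s=1+\sum_{i\le k}y_i,\qquad g=\sum_{i>k}y_i-\frac k2,\qquad b^*=\mathbf 1[g>0],\qquad t=s+b^* .$$

Then $1\le t\le2h-1$, and $t$ is even exactly when $P_k(y)=1$.

*A polynomial.* For a positive integer $q$, let $f(x)=\prod_u(x+u)^2$. Here $u$ runs once through $\frac12,\frac32,\dots,q-\frac12$, and $q$ times through each $q2^j$ with $0\le j\le\lceil\log_22h\rceil$. The degree of $f$ is $O(q\log K)$, and $f$ is positive and increasing for $x>0$.

Put $\Gamma=404q^2$ and $\Lambda=9^q$. For $x\in\{\frac12,\frac32,\dots,2h-\frac12\}$ we claim that

$$f(x+1)\le\Gamma f(x),\qquad0\le f(-x)\le f(x)/\Lambda. \tag{7}$$

The first bound holds because $\sum_u1/(x+u)\le3+\ln q$ and $e^6<404$. For the second, if $x<q$ then $f(-x)=0$. Otherwise some $u=q2^j$ satisfies $u\le x<2u$. Its $q$ copies each contribute at most $1/9$ to $f(-x)/f(x)$, and all other factors contribute at most 1.

*The weights.* For $i=1,\dots,2h$ and $b\in\{0,1\}$ set

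$$x_{i,b}=(-1)^{i+1}\big(s+b-i+\tfrac12\big),\qquad\alpha_1=f(g),\qquad\alpha_0=f(-g),$$

$$v_i=\frac{\Lambda}{2\Gamma}\sum_b\alpha_bf(x_{i,b}),\qquad w_i=\sum_b\alpha_bf(-x_{i,b}).$$

Call $i$ *slow* if $x_{i,b^*}>0$, and *fast* otherwise. The slow indices are the odd $i\le t$ and the even $i>t$.

Let $e_i=\alpha_{b^*}f(|x_{i,b^*}|)>0$. Changing $b$, or changing $i$ by one, changes $|x_{i,b}|$ by at most 1. Also $\alpha_{1-b^*}\le\alpha_{b^*}/\Lambda$. Hence (7) gives $e_{i\pm1}\le\Gamma e_i$ and $w_i\le2\Gamma e_i$, as well as

$$
v_i\ge\frac{\Lambda}{2\Gamma}e_i\ \text{ for slow }i,\qquad v_i\le\frac{1+\Gamma}{2\Gamma}e_i\le e_i\le w_i\ \text{ for fast }i. \tag{8}
$$

For slow $i$ it follows that $(w_i+w_{i\pm1})/v_i\le8\Gamma^3/\Lambda$. Put $\xi=\varepsilon/(100K)$, and choose $q=O(\log(K/\varepsilon))$ so that $8\Gamma^3/\Lambda\le\xi^2$.

*The graph.* The small component consists of the points $1,\dots,2h$ and a hub $o$. Its entries are $S_{ii}=v_i$, $S_{io}=w_i$ and $S_{oo}=\xi^{-2}\sum_iw_i$.

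The large component $A$ has two equal halves $A_1,A_2$. The similarity is 1 inside each half, including the diagonal, and $\xi$ between the halves. All other entries of $S$ are zero. Choose $|A|$ so that $(2h+1)/n\le\varepsilon/2$. The two targets are

$$
\begin{aligned}
\mathcal C^1&:\quad\{o\},\ \{1,2\},\dots,\{2h-1,2h\},\ A_1,\ A_2,\\
\mathcal C^0&:\quad\{o\},\ \{1\},\ \{2,3\},\dots,\{2h-2,2h-1\},\ \{2h\},\ A .
\end{aligned}
$$

Both have $K$ clusters, and their distance is at least $|A_1|/n>2/5$.

*The certificate.* In $\mathcal C^{P_k(y)}$, every cluster inside $\{1,\dots,2h\}$ contains exactly one slow point. Each such cluster contributes at most $\xi^2$ to the normalized cut, and so does the hub.

Consider the vectors that vanish at the hub and at the slow points, and that sum to zero on each target cluster inside $A$. These are $K$ linear conditions. By (8), the Rayleigh quotient on the fast points is at least $1/2$. On $A$ it equals 1 when $t$ is even, and is at least $2\xi/(1+\xi)\ge\xi$ when $t$ is odd. The Courant–Fischer theorem now gives

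$$
\begin{aligned}
t\text{ even}:&\qquad\mathrm{MNCut}\le K\xi^2+2\xi\le3\xi,&&\mu_{K+1}\ge1/2,\\
t\text{ odd}:&\qquad\mathrm{MNCut}\le K\xi^2,&&\mu_{K+1}\ge\xi .
\end{aligned}
$$

In both cases $\mathrm{MNCut}\le\varepsilon\mu_{K+1}/100$, provided $K\ge6$. Hence $r\le\varepsilon/99$ and $\Delta_K\ge\xi/2$. No point of $A$ is 1-light, so (1) holds with $\kappa=1$ and any $\sigma\le\varepsilon/4$.

*The features.* The entries of $S$ are fixed rational polynomials in $y=z_J$, of degree $\ell=O(\log^2K)$. Let $\theta$ list the $F\le(\nu+1)^\ell$ multilinear monomials of degree at most $\ell$ in $z$, divided by $\sqrt F$. Take as features the coefficient vectors of the entries, divided by a common constant.

Before this scaling the degrees are positive and take finitely many values. After it they are $\Omega(F^{-1/2})$. So the tasks are certified with $\sigma=\Omega(F^{-1/2})$.

For $c_1$ small enough and all large $\nu$, we have $F^{c_1K/\log^2K}\le\nu^{c_0k/2}$. Lemma 8 completes the proof. ■

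### 7.4 Large Weights in the Exponential Model

**Proof of Theorem 5(b)** Take three blocks $A_0,A_1,H$ of sizes $4^k$, $4^k$ and $2\cdot4^k$. Let $\mathcal C^b=\{H\cup A_b,\,A_{1-b}\}$. These two clusterings are at distance $1/2$.

Inside each block the similarity is 1. For each $y'\in\{0,1\}^{2k}$ choose a separate pair of points in $H\times A_{P_k(y')}$, and give it similarity $\exp(-\lambda\|z_J-y'\|_1)$. All remaining pairs have similarity $e^{-\lambda}$. This is an exponential model with non-negative features, $F=2\nu+1$, and $\theta$ a constant multiple of $\lambda(z,\mathbf 1-z,1)$.

As $\lambda\to\infty$, the graph tends to one whose two connected components are the clusters of $\mathcal C^{P_k(z_J)}$. The gap tends to 0 and $\Delta_2$ has a positive limit. All degrees lie in $[n/4,n]$, so no point is 4-light.

There are finitely many values of $z_J$. Hence constants $\lambda$ and $\sigma$, depending only on $k$ and $\varepsilon$, certify all tasks, and $\|\theta\|=O(\sqrt F)$. Apply Lemma 8 with $c_0k/2>d$. ■

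## 8. Discussion and conclusions

The gap–eigengap ratio was introduced to measure stability and to guide a local search. We have shown that it also gives a sufficient condition for efficient learning. For linear similarities and fixed $K$, an accuracy that the unknown weights certify through (1) can be learned in polynomial time, up to a factor of 4. This holds although finding successful weights is NP-hard.

The results have limits. The polynomials have high degree, and we do not propose Predict as a practical method. Theorem 5 is conditional. For the exponential model with constant $n$ and $\sigma$, there is a wide range of $B$ between the cases that Theorem 2 solves in polynomial time and the hard case $B=\Theta(\sqrt F)$.

We have also assumed that one weight vector certifies every task. A few exceptions are easily handled by restarting the learner after every $M+1$ mistakes. Each completed run must contain an exception, so $u$ exceptions cause at most $(u+1)(M+1)$ mistakes. Whether a constant fraction of arbitrary tasks can be tolerated remains open.

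## Proof of Theorem 6

We work in the exterior power $\mathcal H=\bigwedge^K\mathbb R^n$. An element $u$ has coordinates $u_I$ that are antisymmetric in $I\in\mathcal I$. Define an inner product and a symmetric bilinear form $h$ by

$$
\langle y_1\wedge\dots\wedge y_K,\ y'_1\wedge\dots\wedge y'_K\rangle=\det(y_k^TDy'_l)_{kl},
$$

$$
h(y_1\wedge\dots\wedge y_K,\ y'_1\wedge\dots\wedge y'_K)=\frac d{d\tau}\det\big(y_k^T(D+\tau L)y'_l\big)_{kl}\Big|_{\tau=0}.
$$

We abbreviate $h(u,u)$ to $h(u)$. With $D_I=\prod_{i\in I}D_i$ we have $\|u\|^2=\sum D_Iu_I^2$, where each $K$-subset is counted once.

Let $\mathcal T=C_1\times\dots\times C_K$, with the clusters numbered by $c$, and let $e=1_{C_1}\wedge\dots\wedge1_{C_K}$. Call a tuple *transversal* if it is a rearrangement of a member of $\mathcal T$. Then $e_I=1$ on $\mathcal T$, and $e_I=0$ on non-transversal tuples. As in (2), $h(e)=\mathrm{MNCut}(\mathcal C)\|e\|^2$.

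The proof has three steps. The first shows that a vector of low cost is close to the line $\mathbb Re$.

**Lemma 9** *For all $u\in\mathcal H$,*

$$h(u)-\mathrm{MNCut}(\mathcal C)\|u\|^2\ge\frac{\Delta_K}2\Big(\mathrm{dist}(u,\mathbb Re)^2-4r\|u\|^2\Big).$$

**Proof** The wedges of $K$ distinct eigenvectors form an orthonormal basis that diagonalizes $h$. The diagonal values are the corresponding sums of $K$ eigenvalues. The smallest is attained at $g=v^1\wedge\dots\wedge v^K$, and all others exceed it by at least $\Delta_K$. Therefore

$$h(u)-\mathrm{MNCut}(\mathcal C)\|u\|^2\ge\Delta_K\big(\mathrm{dist}(u,\mathbb Rg)^2-r\|u\|^2\big). \tag{9}$$

Taking $u=e/\|e\|$ gives $\mathrm{dist}(g,\mathbb Re)^2=\mathrm{dist}(e/\|e\|,\mathbb Rg)^2\le r$.

Splitting a general $u$ along $g$, we get $\mathrm{dist}(u,\mathbb Re)\le\mathrm{dist}(u,\mathbb Rg)+\sqrt r\,\|u\|$. Hence $\mathrm{dist}(u,\mathbb Rg)^2\ge\frac12\mathrm{dist}(u,\mathbb Re)^2-r\|u\|^2$. Substitute this in (9). ■

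The second step bounds this distance using tuples that differ in one point. Put

$$
\omega_j=\frac{|C_{c(j)}|}{n}\,\frac{D_j}{\mathrm{Vol}\,C_{c(j)}},\qquad
Q(u)=\|u\|^2-\sum_{I\in\mathcal T}D_I\sum_j\omega_j\,u_I\,u_{I[c(j)\leftarrow j]} .
$$

The weights $\omega_j$ sum to 1, and $\omega_j\ge1/(\kappa n)$ unless $j$ is $\kappa$-light.

**Lemma 10** *For all $u\in\mathcal H$, $\ 0\le Q(u)\le\mathrm{dist}(u,\mathbb Re)^2$.*

**Proof** Define $M_ku$ to be zero on non-transversal tuples, and

$$(M_ku)_I=\sum_{j\in C_k}\frac{D_j}{\mathrm{Vol}\,C_k}\,u_{I[k\leftarrow j]}\qquad\text{for }I\in\mathcal T.$$

The weights $D_I$ form a product measure on $\mathcal T$, and $M_k$ averages out its $k$-th coordinate. So $M_k$ is an orthogonal projection, and its range contains $e$. It follows that

$$0\le\|u\|^2-\langle u,M_ku\rangle\le\mathrm{dist}(u,\mathbb Re)^2 .$$

Averaging over $k$ with weights $|C_k|/n$ gives the claim. ■

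For the third step, define $E:\mathbb R^{\mathcal I}\to\mathcal H$ by $(Ey)_I=\sum_\pi\mathrm{sgn}(\pi)\,y_{\pi I}$, where $\pi I=(i_{\pi(1)},\dots,i_{\pi(K)})$. This map sends the basis vector of $I$ to the wedge of the basis vectors of $i_1,\dots,i_K$.

For a quadratic form $G$ on $\mathcal H$, let $G[X]$ be the result of replacing each product $y_Iy_J$ in $G(Ey)$ by $X_{IJ}$. Under this rule, $\|\cdot\|^2$ becomes $V_S(X)$ and $h$ becomes $W_S(X)$. Distinct rearrangements of a tuple conflict. Hence, for $X\in\mathcal P$,

$$V_S(X)=\sum_{I\in\mathcal I}D_IX_{II}\ge\sigma^K. \tag{10}$$

**Lemma 11** *If $X\in\mathcal P$ is far from $c$, then $Q[X]\ge(4r+\sigma^2)\,V_S(X)$.*

**Proof** Let $I\in\mathcal T$ and $j\in C_k$. The product $u_Iu_{I[k\leftarrow j]}$ becomes

$$\sum_{\pi,\pi'}\mathrm{sgn}(\pi)\,\mathrm{sgn}(\pi')\,X_{\pi I,\ \pi'(I[k\leftarrow j])}.$$

The two tuples share the $K-1$ points $i_l$ with $l\ne k$, so they conflict unless $\pi=\pi'$. The sum therefore equals $\sum_\pi X^{\pi I}_{j,\pi^{-1}(k)}$. This also holds when $j=i_k$.

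Using (10), and noting that tuples other than anchors contribute zero, we obtain

$$
Q[X]=\sum_{J\text{ not transversal}}D_JX_{JJ}
+\sum_{\substack{I\in\mathcal T,\ \pi\\ \pi I\text{ an anchor}}}D_I\,X_{\pi I,\pi I}\sum_j\omega_j\Big(1-p^{\pi I}_{j,\pi^{-1}(c(j))}\Big).
$$

Since $X$ is far from $c$, the unweighted average over $j$ of the last bracket exceeds $\varepsilon$. The light points account for at most $\beta_\kappa$ of this average. Each inner sum is thus at least $(\varepsilon-\beta_\kappa)/\kappa$.

This number is at most 1, so $Q[X]\ge V_S(X)(\varepsilon-\beta_\kappa)/\kappa$. By (1), $(\varepsilon-\beta_\kappa)/\kappa\ge4r+\sigma/\kappa\ge4r+\sigma^2$. ■

We now combine the three steps. By Lemmas 9 and 10, the quadratic form

$$G(u)=h(u)-\mathrm{MNCut}(\mathcal C)\|u\|^2-\frac{\Delta_K}2\big(Q(u)-4r\|u\|^2\big)$$

is positive semidefinite. Moreover $G(u)\le4K\|u\|^2$, because $h(u)\le2K\|u\|^2$, $Q\ge0$ and $r\Delta_K\le K$.

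Since $D_I\le n^K$, the matrix of $y\mapsto G(Ey)$ has trace at most $4Kn^{2K}$. From $X\succeq-\delta\,\mathrm{Id}$ we get $G[X]\ge-4Kn^{2K}\delta=-\sigma^{K+3}/4$. Lemma 11 and (10) then give

$$
W_S(X)-\mathrm{MNCut}(\mathcal C)\,V_S(X)\ge\frac{\Delta_K}2\,\sigma^2\,V_S(X)-\frac{\sigma^{K+3}}4\ge\frac{\sigma^{K+3}}4 .
$$

Multiplying by $V_S(X^c)\ge\sigma^K$ and using (2) yields $\Phi_S(X,X^c)\ge\sigma^{2K+3}/4$. ■
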